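# WARD'S METHOD IN LINEAR TIME FOR POLYNOMIAL SPREAD, AND LINEAR EXPECTED TIME FOR CLUSTER-CENTRE METHODS ON RANDOM DATA, IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

*Keywords:* Hierarchic clustering, Ward's method, expected-time complexity, nearest neighbours

## 1. Introduction

The median, centroid and Ward methods build a hierarchy on $N$ points by repeatedly merging the two least dissimilar clusters. Each cluster is described by its centre and its size alone. In low dimension one may therefore hope to spend only constant time on each merge.

Murtagh [1] combined reciprocal nearest neighbours with the grid search of [2]. For uniformly distributed points he obtained expected time $O(N\log N)$ for Ward's method and $O(N)$ for the other two. These bounds assume that the centres remain uniformly distributed at every stage, a hypothesis which he acknowledges to be approximate. For the median and centroid methods, moreover, his algorithm need not return the true hierarchy.

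Among unconditional results, the standard exact algorithms take quadratic time (see [3,4,5]). The dynamic closest-pair structure of Bespamyatnikh [6] gives $O(N\log N)$ for the median and centroid methods in fixed dimension. It does not apply directly to Ward's dissimilarity, which depends on cluster sizes. For *approximate* versions of Ward's method, Abboud et al. [7] obtain subquadratic time, and Bateni et al. [8] obtain $N\,\mathrm{polylog}\,N$ work in low dimension when the spread is polynomial. (The spread is the ratio of the largest interpoint distance to the smallest.) We know of no published linear bound for the exact Ward hierarchy, even for uniform points in the plane.

We prove two results, in any fixed dimension $d$.

* **Ward's exact hierarchy can be found in $O(N)$ worst-case time whenever the spread is polynomial in $N$** (Proposition 7). This removes both the logarithm and the two probabilistic hypotheses from the bound of [1].
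* **For each of the three methods, the exact sequence of merges, in order, can be found in $O(N)$ expected time** (Proposition 9). Here the points are independent, with bounded densities and a bounded moment of some positive order. Nothing is assumed about the centres.

As usual for grid methods, we use unit-cost real arithmetic with a floor function, and a directly addressed table of cells. The model is specified in Section 2.

## 2. Hierarchic clustering algorithms in phases

Let the data be $x_1,\dots,x_N\in\mathbb R^d$. A cluster $A$ has size $n_A$ and centre $c_A$. The centre of $A\cup B$ is $(c_A+c_B)/2$ for the median method and $(n_Ac_A+n_Bc_B)/(n_A+n_B)$ for the other two. The dissimilarities are

$$\text{Median, centroid: }\ \delta(A,B)=|c_A-c_B|,\qquad \text{Ward: }\ \delta(A,B)=\sqrt{\frac{2n_An_B}{n_A+n_B}}\;|c_A-c_B|.$$

**Algorithm 1**

*Step 1.* Make each point a cluster.

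*Step 2.* Merge a pair of least dissimilarity. This dissimilarity is the *height* of the merge.

*Step 3.* Repeat Step 2 while more than one cluster remains.

The *hierarchy* is the resulting tree with its heights. The *merge sequence* also records the order of the merges. An output is *exact* if it agrees with Algorithm 1 for some resolution of ties.

We need three standard properties of Ward's method. First, with $n=\min(n_A,n_B)$,

$$\sqrt n\,|c_A-c_B|\le\delta(A,B)\le\sqrt{2n}\,|c_A-c_B|. \tag{1}$$

Second, a merge increases the error sum of squares by $\delta^2/2$. If $Z$ is built from $A_1,\dots,A_k$ by merges of height less than $s$, it follows that

$$\sum_{i=1}^k n_{A_i}|c_{A_i}-c_Z|^2\le (k-1)s^2/2. \tag{2}$$

Third, the Lance–Williams formula reads

$$(n_A+n_B+n_Y)\,\delta^2(A\cup B,Y)=(n_A+n_Y)\,\delta^2(A,Y)+(n_B+n_Y)\,\delta^2(B,Y)-n_Y\,\delta^2(A,B).$$

When $A$ and $B$ are reciprocal nearest neighbours (RNNs), it gives the *reducibility* inequality

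$$\delta(A\cup B,Y)\ge\min\{\delta(A,Y),\delta(B,Y)\}. \tag{3}$$

We also use the packing bound: a ball of radius $\rho$ contains at most $(2\rho/\eta+1)^d$ points which are pairwise at least $\eta$ apart.

Fix an integer $\gamma\ge1$. The data are *regular* if $|x_i|\le N^\gamma$ for all $i$ and all interpoint distances are at least $N^{-\gamma}$. Data of spread at most $N^\gamma$ become regular on translating $x_1$ to the origin and scaling so that $\max|x_i|=1$. We assume regularity until Section 3.4. Implied constants may depend on $d$ and $\gamma$.

Our machine has unit-cost real arithmetic and square roots, together with the usual operations on words of $O(\log N)$ bits. The floor function is used only when its value fits in a word. Grid cells have names of $O(\log N)$ bits, and are accessed in constant time in an uninitialized table of polynomial size [9, Exercise 2.12]. Hashing may be used instead. The time bounds then hold in expectation, and the storage is at most proportional to the time.

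We divide the clustering into *phases*. Phase $j$ has threshold $s=2^j$, and a pair of clusters is *close* if its dissimilarity is less than $s$. The phase begins with all dissimilarities at least $s/2$, and merges close pairs until none remains. The first phase is the largest $j$ with $2^{j-1}\le N^{-\gamma}$. No dissimilarity exceeds $2N^{\gamma+1/2}$, so there are $O(\log N)$ phases.

The clusters present at the start of a phase are its *atoms*. Section 3.1 selects $a_j$ *active* atoms in such a way that the remaining atoms belong to no close pair during the phase and can be ignored. Clusters formed from active atoms are also called active.

For Ward's method a phase is carried out by the nearest neighbour chain of Benzécri and Juan (see [3]).

**Algorithm 2** (one phase, Ward's method)

*Step 1.* Put the active atoms on a waiting list, and create an empty stack.

*Step 2.* If the stack is empty, move a surviving cluster from the list to the stack. Stop if there is none.

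*Step 3.* Let $A$ be the top cluster. If $A$ is in no close pair, pop it and go to Step 2.

*Step 4.* Find a nearest neighbour $B$ of $A$, preferring the cluster just below $A$ in case of a tie. If $B$ is that cluster, pop both, merge them, and put the union on the list. Otherwise push $B$. Go to Step 2.

The next proposition is essentially known (see [5]). We include the argument for completeness.

**Proposition 1.** *Algorithm 2 completes phase $j$ in $O(a_j)$ steps, and its merges have heights in $[s/2,s)$. A stable sort by height of the merges of all phases gives a run of Algorithm 1.*

*Proof.* Dissimilarities decrease strictly up the stack. By (3), each stacked cluster other than the top keeps its successor as a nearest neighbour. Hence no cluster occurs twice in the stack, and every merge joins RNNs. Also by (3), dissimilarities stay at least $s/2$, and a cluster in no close pair never acquires one during the phase. So each cluster is pushed at most once, and no close pair is left at the end.

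Suppose that an RNN merge of $A,B$ is immediately followed by an RNN merge of $Y,Z$ of smaller height. Each of $A$, $B$ and $A\cup B$ has dissimilarity at least $\delta(A,B)$ to every cluster coexisting with it. Thus neither $Y$ nor $Z$ is $A\cup B$, and $Y,Z$ were already RNNs before the first merge. By (3), merging them first leaves $A,B$ as RNNs. Such exchanges perform the stable sort.

In the sorted sequence every merge has least dissimilarity. For if a pair of smaller dissimilarity were present, the first later merge involving one of its members would be an RNN merge of smaller height. ∎

The median and centroid methods do not satisfy (3), and for them we follow Algorithm 1 merge by merge. Divide $[s/2,s)$ into $a_j$ equal half-open intervals, called *buckets*. A phase with $a_j=0$ is skipped.

**Algorithm 3** (one phase, median or centroid method)

*Step 1.* File each close pair of active atoms in the bucket containing its distance. Make the lowest bucket current.

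*Step 2.* While the current bucket holds no surviving pair, advance to the next. Stop if there is none. Let the current bucket be $[t,t')$.

*Step 3.* Merge the closest surviving pair in this bucket. This merge is *primary*.

*Step 4.* While the newest cluster is at distance less than $t$ from another, merge it with a nearest neighbour.

*Step 5.* File the close pairs of the newest cluster, and go to Step 2.

One execution of Steps 3 and 4 is a *cascade*. Before a cascade, all distances are at least $t$. During it, this remains true of the pairs not involving the newest cluster. Every merge therefore joins a closest pair, and the algorithm is exact.

## 3. Algorithms 2 and 3 with preprocessing

### 3.1. Selecting the active atoms

We first show that a centre stays near the data. The exponential weighting in the proof is taken from [8].

**Proposition 2.** *There is a constant $K$ such that, for all three methods, the centre of every cluster present in a phase of threshold $s$ is within $Ks$ of one of its own points.*

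*Proof.* For Ward's method, apply (2) with the individual points as the $A_i$. Some point is then within $s$ of the centre.

For the other methods, choose an even integer $K\ge2$ with $\sum_{r\ge K/2}(4r+5)^d2^{-r}<1$. Given a cluster $Z$, put $f(y)=2^{-|y-c_Z|/s}$. A merge in this phase places the new centre within $s$ of both old ones, so $f(c_{A\cup B})\le f(c_A)+f(c_B)$. Hence $1\le\sum f(c_A)$, the sum being over the atoms of $Z$.

By packing, at most $(4r+5)^d$ atoms have centres at a distance in $[rs,(r+1)s)$ from $c_Z$. Some atom of $Z$ must therefore have its centre within $Ks/2$ of $c_Z$. By induction on the phases, that centre is within $Ks/2$ of a point of the atom. ∎

The preprocessing builds a spanning tree of the data. (Spanning trees were used to organize other hierarchic methods by Krznaric and Levcopoulos [10].) We rely on three published results.

(a) For points of polynomial spread in fixed dimension, one can construct in $O(N)$ time a graph with $O(N)$ edges in which any two points $p,q$ are joined by a path of length at most $2|p-q|$ (Chan [11]).

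(b) A minimal spanning tree of a graph with one-word integer weights can be found in linear time (Fredman and Willard [12]).

(c) If all unions are made along the edges of a tree known in advance, then $O(N)$ union and find operations on $N$ elements take $O(N)$ time (Gabow and Tarjan [13]).

Give each edge $e$ of the graph in (a) the rounded length $\ell(e)=\lceil N^\gamma|e|\rceil/N^\gamma$, which lies between $|e|$ and $2|e|$. Find a minimal spanning tree $T$ by (b), and radix sort its edges. Paths in a minimal spanning tree minimize the longest edge. Thus every edge on the path in $T$ from $p$ to $q$ has $\ell(e)\le4|p-q|$.

Put $L=4(2K+1)$. The *groups* of a phase are the components of $T$ after deleting the edges with $\ell(e)>Ls$. Points within $(2K+1)s$ of each other lie in the same group.

The centres of a close pair are less than $s$ apart. By Proposition 2 and induction on the merges, every cluster lies within one group, and the two members of a close pair lie in the same group. We may therefore declare an atom active exactly when its group contains at least two atoms.

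We maintain the groups by (c). Each group has a linked list of its clusters, and we keep a list of the groups with two or more clusters. The total time spent in producing the active atoms is then $O(N+\sum_j a_j)$.

Let $\ell(G)$ be the total rounded length of the edges of a group $G$.

**Proposition 3.** *A family of atoms in $G$ whose centres are pairwise at least $s/2$ apart has $O(1+\ell(G)/s)$ members. The sum of $\ell(G)/s$ over all groups of all phases is at most $2LN$.*

*Proof.* By walking around the tree of $G$, we cover its points with $O(1+\ell(G)/s)$ balls of radius $s$. By Proposition 2 the concentric balls of radius $(K+1)s$ cover the centres. Each contains $O(1)$ centres of the family.

An edge $e$ contributes $\ell(e)/2^j$ to the sum only when this ratio is at most $L$. Its contributions total at most $2L$. ∎

For the median and centroid methods, all atoms have centres at least $s/2$ apart. The centres lie in the convex hull of their group, so a group with two atoms has $\ell(G)\ge s/2$. Consequently

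$$\sum_j a_j=O(N). \tag{4}$$

For Ward's method, large atoms may be much closer together, and (4) needs a further argument.

### 3.2. Ward's method

As in [7,8], we classify clusters by size. A cluster has *class* $i$ if $2^i\le n_A<2^{i+1}$. In a phase of threshold $s$, put $r_i=2^{-i/2}s$. By (1), two distinct atoms $A,B$ satisfy

$$|c_A-c_B|\ge r_i/4\quad\text{if either has class at most } i. \tag{5}$$

**Proposition 4.** *Let a cluster $Z$ of the phase consist of $k$ atoms, belonging to $q$ different classes. Then $k\le2\cdot9^dq$, and one of these atoms has its centre within $s\sqrt{k/n_Z}$ of $c_Z$.*

*Proof.* By (2), at least $k/2$ of the atoms satisfy $n_A|c_A-c_Z|^2\le s^2$. Those of class $i$ have centres within $r_i$ of $c_Z$, and by (5) there are at most $9^d$ of them. The second assertion follows on dividing (2) by $n_Z$. ∎

The cluster containing a given atom changes by merges, and each merge moves its centre. Define its *drift* in a phase to be the total length of these moves divided by the threshold.

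**Proposition 5.** *Starting from an atom of class at least $i$, the total drift over $J$ consecutive phases is $O\big(\sqrt{J(i+1)2^{-i}}\big)$.*

*Proof.* If a merge of height $\delta$ turns $Y$ into $Y'$, the definitions give

$$|c_{Y'}-c_Y|^2=\frac{\delta^2}{2}\Big(\frac1{n_Y}-\frac1{n_{Y'}}\Big).$$

Its contribution to the drift is thus at most $\sqrt{1/n_Y-1/n_{Y'}}$.

Consider the merges for which $Y$ has class $g$. In any one phase there are $O(g+1)$ of them, because the last such $Y$ has $O(g+1)$ atoms by Proposition 4. Over all phases, their differences $1/n_Y-1/n_{Y'}$ telescope to at most $2^{-g}$. By the Cauchy–Schwarz inequality they contribute $O(\sqrt{J(g+1)2^{-g}})$. Summing over $g\ge i$ gives the result. ∎

Taking $J=1$ and $i=0$, we obtain a constant $K'$ such that *every* atom of a cluster $Z$ has its centre within $K's$ of $c_Z$.

Put $R=5\sqrt d+2K'$. Call an atom *crowded* if another atom, at least as large, has its centre within $Rs$ of it. The next proposition allows us to spend time $O(n_A^{1/4})$ on a crowded atom $A$ in every phase.

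**Proposition 6.** *The sum of $n_A^{1/4}$ over all crowded atoms of all phases is $O(N)$.*

*Proof.* A cluster of class $i$ has at most one child of class $i$. The clusters of class $i$ therefore form chains in the hierarchy, and members of different chains are disjoint. There are at most $N2^{-i}$ chains, and each has at most one atom in any phase.

Suppose a chain first has a crowded atom $A$ in phase $j$, and last has an atom in phase $j+J$. Let $B$ be an atom which makes $A$ crowded. For $0\le t\le J$, let $A_t$ and $B_t$ be the atoms of phase $j+t$ containing $A$ and $B$. They are distinct, since a cluster containing both would have size at least $2^{i+1}$.

Put $z_t=|c_{A_t}-c_{B_t}|/2^{j+t}$, and let $y_t$ be the sum of the two drifts in phase $j+t$. Then

$$z_0\le R,\qquad z_{t+1}\le(z_t+y_t)/2,\qquad z_t\ge2^{-i/2}/4,$$

the last inequality by (5). Summing the middle inequality and using Proposition 5, we get

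$$\frac{J\,2^{-i/2}}4\le\sum_{t=1}^Jz_t\le z_0+\sum_{t<J}y_t\le R+O\big(\sqrt{J(i+1)2^{-i}}\big).$$

Hence $J+1=O(2^{i/2}+i+1)=O(2^{i/2})$. The required sum is $O\big(\sum_iN2^{-i}\,2^{i/2}\,2^{i/4}\big)=O(N)$. ∎

We can now prove (4) for Ward's method. Uncrowded atoms have centres more than $Rs$ apart, so a group $G$ has $O(1+\ell(G)/s)$ of them. If $G$ has at least two atoms, then either $\ell(G)\ge s$ or $G$ contains a crowded atom. The number of its atoms is thus at most a constant times the sum of $\ell(G)/s$ and the number of its crowded atoms. Propositions 3 and 6 give (4).

It remains to supply Algorithm 2 with nearest neighbours. Each active cluster keeps its close pairs in a heap, so that a query takes constant time. We now describe how these heaps are maintained.

Let *grid $i$* have cubical cells of side $r_i$, and call the cells of grid 0 *boxes*. A cluster is located at its centre. Two cells are *adjacent* if their closures meet, so each cell is adjacent to itself. If the smaller member of a close pair has class $i$, then by (1) the two members lie in adjacent cells of grid $i$, and also in adjacent boxes.

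Recording each cluster in every grid would take too long, so grids are brought into use on demand. A class becomes *open* in a box, for the rest of the phase, when a cluster of that class is inserted in an adjacent box. Each box lists its clusters and its open classes. A cluster is recorded in grid $i$ for every $i$ open in its box. Each cell of grid $i$ lists the clusters recorded there, and separately lists those of class exactly $i$.

**Algorithm 4** (insertion of a cluster $Z$ of class $g$)

*Step 1.* Open class $g$ in the boxes adjacent to that of $Z$. Wherever it was not yet open, record the clusters of that box in grid $g$.

*Step 2.* Record $Z$ in grid $i$ for each $i$ open in its box.

*Step 3.* Test $Z$ against the other clusters recorded in the adjacent cells of grid $g$.

*Step 4.* For each open $i<g$, test $Z$ against the clusters of class $i$ in the adjacent cells of grid $i$.

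*Step 5.* Put each close pair found into the heaps of both its members.

Step 3 finds every close partner of class at least $g$. Step 4 finds every close partner of smaller class, since the insertion of that partner opened its class in the box of $Z$. The active atoms are inserted at the start of the phase. At a merge, the records and pairs of the two old clusters are deleted and the union is inserted.

Every test concerns a pair $(Y,Y')$ with $|c_Y-c_{Y'}|\le2\sqrt d\,r_i$, where $i$ is the class of $Y$. Here $Y=Z$ in Step 3 and $Y'=Z$ in Step 4. We charge the test, with the resulting heap insertions and deletions, to the box of $Y'$. A pair is tested only when its later member is inserted, and then at most twice. The records of a cluster are charged to its own box.

Fix a box $Q$ which contains an active cluster at some time in the phase. Call an active cluster of the phase *local* if its centre is within $2\sqrt d\,s$ of $Q$. Let $\mathcal A$ be the set of active atoms within $(2\sqrt d+K')s$ of $Q$, and let $m=|\mathcal A|$. Local clusters are unions of atoms of $\mathcal A$, and any two are nested or disjoint. There are therefore fewer than $2m$ of them. If $m=1$, the charge to $Q$ is $O(1)$.

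Suppose $m\ge2$. Set aside one largest atom of $\mathcal A$. The others are all crowded, by the choice of $R$. Let $w$ be the largest of their sizes, and put $\lambda=\log_2(2w)$. By (5),

$$\mathcal A\text{ has }O(u^{d/2})\text{ atoms of size at most }u,\text{ for every }u\ge1. \tag{6}$$

In particular $\log m=O(\lambda)$. We make four observations.

(i) *Local clusters belong to $O(\lambda)$ classes.* Those without the largest atom have size at most $mw$. Those with it have size between one and $m$ times its size. In particular, $O(\lambda)$ classes are opened in $Q$.

(ii) *A local cluster has $O(\lambda)$ atoms.* This follows from Proposition 4, since the atoms of $\mathcal A$ belong to at most $\lambda+1$ classes. The clusters containing a given atom are nested, so each atom lies in $O(\lambda)$ local clusters.

(iii) *For given $Y'$ in $Q$ and given $i$, there are $O(\lambda^{d/2+1})$ tests $(Y,Y')$ with $Y$ of class $i$.* Such a $Y$ is local. By (ii) and Proposition 4, it has an atom of class at most $i$ within $O(\sqrt\lambda\,r_i)$ of $c_{Y'}$. By (5) there are $O(\lambda^{d/2})$ such atoms, and each lies in $O(\lambda)$ local clusters.

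(iv) *A heap operation charged to $Q$ takes $O(\lambda)$ time.* The owner of the heap is within $s$ of $Q$, so all its close partners are local.

The total charge to $Q$ is therefore $O(m\lambda^{d/2+3})$.

Let $S$ be the sum of $n_A^{1/4}$ over the $m-1$ atoms not set aside. Since $S\ge w^{1/4}$, we have $\lambda=O(\log 2S)$. By (6), at least half of these atoms have size $\Omega(m^{2/d})$, so $S=\Omega(m^{1+1/(2d)})$. It follows that

$$m\lambda^{d/2+3}=O\big(S^{2d/(2d+1)}(\log 2S)^{d/2+3}\big)=O(S).$$

An atom belongs to $\mathcal A$ for only $O(1)$ boxes. Phase $j$ therefore takes time $O(a_j+\sum n_A^{1/4})$, the sum being over its crowded atoms. Together with (4) and Propositions 1 and 6, this proves our first main result.

**Proposition 7.** *In fixed dimension, the exact Ward hierarchy of any $N$ regular points, and hence of any $N$ points of polynomial spread, can be computed in $O(N)$ worst-case time.*

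### 3.3. The order of the merges

For Ward's method, call every merge primary, and define buckets as for Algorithm 3. For any of the three methods, let $m_\beta$ be the number of primary merges with height in bucket $\beta$. Put

$$H=\sum_\beta m_\beta\ln m_\beta,$$

summed over the buckets of all phases, with $0\ln0=0$. By Propositions 1 and 7, Ward's merge sequence is obtained in time $O(N+H)$ by sorting stably within each bucket.

We show that Algorithm 3 can be implemented within the same bound. At all times, the centres other than the newest are at least $s/2$ apart. A box of side $s$ therefore contains $O(1)$ centres, and the close partners of a cluster are found in constant time. Pairs which no longer survive are discarded when their bucket becomes current. By (4), all work other than selecting the pair in Step 3 takes $O(N)$ time.

For that selection, an ordinary heap could spend logarithmic time on every merge of a long cascade. We avoid this by using the fact that a cascade moves in short steps.

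Assign to each filed pair a *site*, namely the box of one of its members. A box is the site of $O(1)$ surviving pairs. In a cascade of $k$ merges, successive new centres are less than $s$ apart. Both members of any filed pair which the cascade destroys or creates lie within $2s$ of one of these centres. Cutting the cascade into stretches of $2^i$ merges, we see that

$$\text{the sites of these pairs lie in }O(1+k/2^i)\text{ dyadic cubes of side }2^is. \tag{7}$$

Fix a bucket with $m\ge1$ cascades, containing $M$ merges in all. Every pair which is present in this bucket while it is current is destroyed by one of these cascades. The sites of all such pairs thus lie in $O(m+M/2^i)$ dyadic cubes of side $2^is$.

While the bucket is current, we maintain a forest with levels $0,\dots,h$. Its nodes at level $i$ are the dyadic cubes of side $2^is$ containing a site seen so far in this bucket. Each node stores the closest surviving pair of the bucket with site in its cube, if there is one. This is recomputed in constant time from its children, or from its own pairs at level 0. The roots are kept in a binary heap, which supplies the pair for Step 3.

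We take $h$ to be least such that $2^h$ is at least the number of leaves, so $h\le\log_2M+O(1)$. When $h$ increases, we add a level and build a heap on the new roots in linear time. The initial construction and all additions of levels take time

$$O\Big(\sum_{i\le\log_2M+O(1)}(m+M/2^i)\Big)=O(M+m\log 2M).$$

After a cascade of $k$ merges, we create or update the affected nodes one level at a time, and then raise $h$ if necessary. By (7), the update touches $O(k+h+1)$ nodes. It also makes $O(1+k/2^h)$ heap operations, each costing $O(h+1)$. Its cost is therefore $O(k+h+1)$.

The whole bucket takes time $O(M+m\log 2M)$. This is $O(M+m\ln m)$, since $m\ln(M/m)\le M$. Summation over the buckets gives the following.

**Proposition 8.** *For regular data in fixed dimension, the exact merge sequence of the median, centroid or Ward method can be computed in time $O(N+H)$.*

### 3.4. Expected time

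Our only probabilistic assumption concerns the input.

**Hypothesis 1.** *The points $x_1,\dots,x_N$ are independent. For fixed positive constants $\varphi,\varepsilon,\mu$, each has a density bounded by $\varphi$ and satisfies $\mathbb E|x_i|^\varepsilon\le\mu$.*

Implied constants may now depend on $\varphi,\varepsilon,\mu$. Let $\omega$ be the volume of the unit ball, and take $\gamma\ge\max(4,3/\varepsilon)$. The probability that the data are not regular is at most

$$N\mu N^{-\gamma\varepsilon}+N^2\varphi\,\omega N^{-\gamma d}=O(N^{-2}).$$

Regularity can be tested in linear time. After checking the norms, place the points in a grid whose cells have diameter $N^{-\gamma}/2$. Reject if two points share a cell, and otherwise compare each point with those in $O(1)$ nearby cells. On irregular data we run Algorithm 1 in $O(N^3)$ time, which adds $O(N)$ to the expectation.

Write $\mathbb E'$ for expectation with the integrand set to zero on irregular data. It remains to show that $\mathbb E'H=O(N)$. We make no attempt to find the distribution of the centres. Instead we bound the volume of the inputs which produce each possible hierarchy, and sum over all hierarchies.

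Let $j_0=\lfloor-(\log_2N)/d\rfloor$. Write $j_v$ for the phase of merge $v$, and put

$$U=\sum_v\max(j_v-j_0,0).$$

We first bound $U$. It is at most the total number of atoms in the phases $j=j_0+t$ with $t\ge1$. The number of atoms in phase $j$ is at most $a_j$ plus the number of groups.

Choose one point from each group. These points are more than $2^j$ apart, so $O(N2^{-td/2}+1)$ of them lie within $2^{t/2}$ of the origin. A given point $x_i$ lies outside that ball for at most $2\log_2(1+|x_i|)$ values of $t$. Summing over the $O(\log N)$ phases and using (4), we obtain

$$\mathbb E'U=O\Big(N+\sum_i\mathbb E\log(1+|x_i|)\Big)=O(N). \tag{8}$$

Define the *pattern* of a run to consist of:

* its binary tree, with labelled leaves and ordered children;
* the phase of each merge;
* the set of primary merges;
* the numbers $a_j$.

The pattern determines $U$. Fix a pattern which occurs. For a merge $v$ of $A$ and $B$, put $D_v=c_A-c_B$. The height of $v$ is $\rho_v|D_v|$, where $\rho_v\ge1$ depends only on the tree.

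For any $\alpha$, the linear map

$$(c_A,c_B)\mapsto\big(\alpha c_A+(1-\alpha)c_B,\ c_A-c_B\big)$$

has determinant $\pm1$. Composing these maps up the tree shows that the change of variables from $(x_1,\dots,x_N)$ to the root centre and the $N-1$ vectors $D_v$ preserves volume.

For a regular input with this pattern, the root centre lies in a ball of volume $\omega N^{\gamma d}$. Each $D_v$ lies in a ball of volume $\omega2^{dj_v}$. If $v$ is primary and its bucket is specified, then $D_v$ lies in a spherical shell of volume at most $d\omega2^{dj_v}/a_{j_v}$.

Consider a phase with $a\ge1$ buckets and $p$ primary merges. We have $p\le a$, since $a$ is also the number of active atoms. Sum this phase's factor of $e^H$, multiplied by $a^{-p}$, over all assignments of the $p$ merges to buckets. Using $m^m\le e^m\,m!$, we get

$$a^{-p}\sum_{m_1+\dots+m_a=p}p!\prod_{\beta=1}^a\frac{m_\beta^{m_\beta}}{m_\beta!}\ \le\ a^{-p}e^p\,p!\binom{a+p-1}{p}\ \le\ (2e)^p.$$

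The integral of $e^H$ over all regular inputs with the given pattern is therefore at most

$$\omega N^{\gamma d}\prod_v\big(2e\,d\,\omega\,2^{dj_v}\big). \tag{9}$$

We now multiply (9) by $e^{-(d+1)U}$ and sum over patterns. Since $2^{dj_0}\le1/N$, the sum over the phase of one merge gives a factor

$$\sum_{j\in\mathbb Z}2^{dj}e^{-(d+1)\max(j-j_0,0)}\le3/N.$$

There are at most $4^NN!$ trees, $2^N$ sets of primary merges, and $(N+1)^{O(\log N)}$ choices of the numbers $a_j$. The joint density of the input is at most $\varphi^N$. Since $N!\le N^{N-1}$, it follows that

$$\mathbb E'e^{H-(d+1)U}\le(8\varphi)^N\,N!\,(N+1)^{O(\log N)}\,\omega N^{\gamma d}\Big(\frac{6e\,d\,\omega}{N}\Big)^{N-1}\le e^{CN}$$

for a constant $C>0$. Finally, apply $y\le e^y$ with $y=H-(d+1)U-CN$. By (8),

$$\mathbb E'H\le CN+1+(d+1)\,\mathbb E'U=O(N).$$

With Proposition 8, this establishes our second main result.

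**Proposition 9.** *In fixed dimension, under Hypothesis 1, the exact merge sequence of each of the median, centroid and Ward methods can be computed in $O(N)$ expected time.*

## 4. Results and conclusion

Table 1 compares these bounds with those of [1]. The new bounds are optimal in $N$, since there are $N-1$ merges to report.

**Table 1.** Running times in fixed dimension.

| Source | Method | Assumptions | Output | Time |
|---|---|---|---|---|
| [1] | Ward | uniform points; uniform centres at every stage | exact hierarchy | $O(N\log N)$ expected |
| [1] | median, centroid | as above | possibly inexact hierarchy | $O(N)$ expected |
| Proposition 7 | Ward | polynomial spread | exact hierarchy | $O(N)$ worst case |
| Proposition 9 | all three | Hypothesis 1 | exact merge sequence | $O(N)$ expected |

Hypothesis 1 covers the uniform distribution on any fixed bounded region of positive volume, fixed mixtures of nondegenerate Gaussians, and heavy-tailed laws such as the Cauchy. Proposition 7 covers every set of distinct points with integer coordinates of $O(\log N)$ bits.

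The worst-case bound gives the tree and its heights, but does not sort the heights. A regular input may consist of $N/2$ well-separated pairs with arbitrary gaps in $[1,2)$. Its merge sequence sorts those gaps, so a linear worst-case bound for the sequence would give a linear-time method of sorting arbitrary reals in the same model.

For the median and centroid methods we have proved linear time only in expectation. The constants in our bounds grow at least exponentially with $d$, and we have not measured the algorithms' performance in practice.

## References

[1] F. Murtagh, Expected-time complexity results for hierarchic clustering algorithms which use cluster centres, *Inform. Process. Lett.* 16 (1983) 237–241.

[2] J.L. Bentley, B.W. Weide and A.C. Yao, Optimal expected-time algorithms for closest point problems, *ACM Trans. Math. Software* 6 (1980) 563–580.

[3] F. Murtagh, A survey of recent advances in hierarchical clustering algorithms, *Comput. J.* 26 (1983) 354–359.

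[4] W.H.E. Day and H. Edelsbrunner, Efficient algorithms for agglomerative hierarchical clustering methods, *J. Classification* 1 (1984) 7–24.

[5] D. Müllner, Modern hierarchical, agglomerative clustering algorithms, arXiv:1109.2378 (2011).

[6] S.N. Bespamyatnikh, An optimal algorithm for closest-pair maintenance, *Discrete Comput. Geom.* 19 (1998) 175–195.

[7] A. Abboud, V. Cohen-Addad and H. Houdrouge, Subquadratic high-dimensional hierarchical clustering, in: *Advances in Neural Information Processing Systems* 32 (2019).

[8] M. Bateni, L. Dhulipala, W. Fletcher, K.N. Gowda, D.E. Hershkowitz, R. Jayaram and J. Łącki, Parallel hierarchical agglomerative clustering in low dimensions, arXiv:2507.20047 (2025).

[9] A.V. Aho, J.E. Hopcroft and J.D. Ullman, *The Design and Analysis of Computer Algorithms* (Addison-Wesley, 1974).

[10] D. Krznaric and C. Levcopoulos, Computing hierarchies of clusters from the Euclidean minimum spanning tree in linear time, in: *Proc. FSTTCS*, Lecture Notes in Computer Science 1026 (Springer, 1995).

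[11] T.M. Chan, Well-separated pair decomposition in linear time?, *Inform. Process. Lett.* 107 (2008) 138–141.

[12] M.L. Fredman and D.E. Willard, Trans-dichotomous algorithms for minimum spanning trees and shortest paths, *J. Comput. System Sci.* 48 (1994) 533–551.

[13] H.N. Gabow and R.E. Tarjan, A linear-time algorithm for a special case of disjoint set union, *J. Comput. System Sci.* 30 (1985) 209–221.
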